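# Risk-Sensitive k-Server: Tight CVaR-Competitive Ratios on Metrics of Polynomial Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized online algorithm with low expected cost can still have very expensive runs. The Conditional Value-at-Risk (CVaR)-competitive ratio accounts for them by charging an algorithm the mean of its worst $(1-\delta)$-fraction of outcomes. We study this ratio for the $k$-server problem against an oblivious adversary. Writing $L=\ln\frac1{1-\delta}$, we prove three results: (1) on every $n$-point metric, a single algorithm has ratio
$$O\Big(\min\Big\{k,\ \log^2 n+\frac{L}{\log(2+L/\log^2 n)}\Big\}\Big)$$
at all risk levels simultaneously; (2) a worst-case lower bound matches this for *every* $\delta$ when $n\le k^{O(1)}$; and (3) given an upper bound $D$ on the optimal cost, one can pay $O(D\log^2 n)$ in expectation while staying at expected distance $O(D)$ from the initial configuration. Result (3) is what makes the price of risk additive in (1). We make no claim about running time.

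## 1. INTRODUCTION

The $k$-server problem [14] is the central example of the power of randomization in online computation. Its deterministic competitive ratio is $k$ [14, 7]. After polylogarithmic bounds on finite metrics [2, 5], its worst-case randomized ratio is now known to be $\Theta(\log^2k)$, by a lower bound of Bubeck, Coester and Rabani [4] and a recent upper bound of OpenAI [15].

These guarantees concern the mean, and a decision-maker who runs an algorithm once may care more about the tail. Dinitz et al. [9] and Basiak et al. [3] impose tail constraints on rent-or-buy and search problems. Christianson et al. [6] introduced the CVaR-competitive ratio, and Himmelreich, Christianson and Wierman [12] carried it from ski rental to the Bahncard problem, with the stated aim of reaching more general settings. Earlier, Komm et al. [13] obtained high-probability guarantees for $k$-server on bounded metrics by restarting. Their guarantees have an additive constant and take effect only as the optimal cost grows.

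For $k$-server, the available methods give a *multiplicative* price of risk. The bound of [15] immediately yields the ratio $O(\log^2k/(1-\delta))$, and restarting improves this to roughly $L\log^2k$. The obstacle is that a competitive algorithm may drift to distance $\log^2k\cdot\mathrm{OPT}$ from its start. Abandoning an unlucky run then costs as much as a whole run. Our aim is *to show that on finite metrics the price of risk is additive*, and *to determine it at every risk level when the number of points is polynomial in $k$*.

Section 2 gives the definitions, Section 3 states the results, and Section 4 contains the proofs.

## 2. BACKGROUND

**Definition 2.1** ([16]). *For $\delta\in[0,1)$ and an integrable random cost $Z$,*
$$\mathrm{CVaR}_\delta[Z]=\inf_{s\in\mathbb R}\Big\{s+\frac{\mathbb E(Z-s)_+}{1-\delta}\Big\}.$$

CVaR is monotone, subadditive and positively homogeneous. It is at least the mean and at least the $\delta$-quantile. For $Z\ge0$, it is at least $z$ whenever $\Pr(Z\ge z)\ge1-\delta$.

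**Definition 2.2** ([6]). *The $\delta$-CR of a randomized online algorithm is the least $c$ such that $\mathrm{CVaR}_\delta[\mathrm{ALG}(\sigma)]\le c\cdot\mathrm{OPT}(\sigma)$ for every input $\sigma$.*

In the $k$-server problem, $k\ge2$ servers start at a set $X(0)$ of distinct points in a metric space $(M,d)$ with $n>k$ points. A *configuration* is a multiset of $k$ points. We write $d(X,Y)$ for the minimum matching cost between configurations, and also for the transportation cost between measures of mass $k$. After seeing request $r_t$, the algorithm chooses $X(t)\ni r_t$ and pays $d(X(t-1),X(t))$. The sequence $\sigma=(r_1,r_2,\dots)$ is finite and fixed in advance. Every algorithm can be made *lazy*, moving one server and only when necessary, without increasing its cost on any run [14].

All implied constants are absolute unless stated otherwise, and
$$L=\ln\frac1{1-\delta},\qquad \psi(R,L)=R+\frac{L}{\ln(2+L/R)}.$$

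Our main theorems use three earlier results.

* **Tree embeddings** [11]. A metric on at most $n$ points with diameter $\Delta$ embeds into the leaves of a random rooted tree, so that tree distances dominate $d$ and have expectation $O(\log n)\,d$. Edges at the same depth have equal length, and the top edges have length $O(\Delta)$. By discarding alternate levels, we may assume that lengths shrink by a factor of 4 per level.
* **A deterministic algorithm** [10]. The work function algorithm pays at most $(4k-2)\mathrm{OPT}$ on every input.
* **A randomized lower bound** [4]. For every $m\geq 2$ there is an $m$-point metric on which the $(m-1)$-server problem has randomized ratio $\Omega(\log^2m)$, even if an additive constant is allowed.

## 3. RESULTS

The first result is an upper bound that does not require knowing $\delta$.

**Theorem 3.1.** *For every $n$-point metric and initial configuration, there is a randomized online algorithm that satisfies, for all $\delta\in[0,1)$,*
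$$\delta\text{-CR}=O\big(\min\{k,\ \psi(\ln^2n,L)\}\big).$$

Both terms of $\psi$ are necessary, including the precise form of the denominator.

**Theorem 3.2.** *For every $k\ge2$ and $\delta\in[0,1)$, there is a $(k+1)$-point metric on which every randomized online algorithm has*
$$\delta\text{-CR}=\Omega\big(\min\{k,\ \psi(\ln^2k,L)\}\big).$$

Since $\psi(cR,L)\le c\,\psi(R,L)$ for $c\ge1$, the two bounds match on metrics of polynomial size.

**Corollary 3.3.** *Fix $a\ge2$. Over metrics with at most $k^a$ points, the worst-case optimal $\delta$-CR is $\Theta(\min\{k,\psi(\ln^2k,L)\})$ for all $\delta$, with constants depending only on $a$.*

On such metrics, the cost can be kept to $O(\log^2k)\,\mathrm{OPT}$ with probability $1-e^{-\ln^2k}$. Randomization stops improving the order of the ratio exactly when $L=\Omega(k\log k)$.

The main step towards Theorem 3.1 is to remove the drift described in the introduction.

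**Theorem 3.4 (localization).** *For every $n$-point metric, initial configuration and $D>0$, there is a randomized online algorithm such that, whenever $\mathrm{OPT}(\sigma)\le D$,*
$$\mathbb E[\mathrm{ALG}(\sigma)]=O(D\log^2n)\quad\text{and}\quad \mathbb E\,d(X(t),X(0))=O(D)\ \text{ for all }t.$$

The second bound is in the original metric. Localizing only within a tree embedding would lose a factor $\log n$, which would then multiply the risk term. We avoid this loss by occasionally resetting to a rounding of the posterior mean of the offline optimum. This rounding is both balanced on the tree and cheap in the original metric.

The proof builds on the Bayesian approach of [15]. In particular, Lemma 4.3 follows the scheme of their tree allocation theorem: convex functions of rank probabilities, slowly varying proportions, and a separate rule for a dominant child. Their theorem bounds allocations by a constant multiple of the posterior mean and has a tree-dependent additive term. Resetting needs a bound by essentially the mean itself, and our strict guarantee needs no such additive term, so we prove a suitable version in full. Its dependence on leaf counts is inspired by Coester and Lee [8]. Balanced rounding is due to Bansal et al. [2].

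Localization gives tail bounds by resampling, a refinement of the restarts in [13, 1].

**Theorem 3.5.** *Fix any metric space, an initial configuration, and $R,K\ge1$. Suppose that for every $D>0$ some online algorithm has expected cost at most $RKD$, and $\mathbb E\,d(X(t),X(0))\le KD$ for all $t$, on all inputs with $\mathrm{OPT}\le D$. Then a single algorithm has $\delta\text{-CR}=O(\min\{k,K\psi(R,L)\})$ for all $\delta$.*

Theorem 3.1 follows by taking $K=O(1)$ and $R=\ln^2n$.

We do not obtain a tight bound at all risk levels when $n$ is superpolynomial in $k$. Theorems 3.1 and 3.2 still match when $L\ge\ln^3n$. On an arbitrary metric, [15] gives expected cost $O(\log^2k)\mathrm{OPT}$, so Theorem 3.5 with $R=1$ gives $\delta\text{-CR}=O(\log^2k\cdot\psi(1,L))$. Two questions remain: (a) whether $n$ can be replaced by $k$ in Theorem 3.4, which would extend Corollary 3.3 to all metrics, and (b) whether these ratios can be attained in polynomial time.

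## 4. PROOFS

### 4.1 The Bayesian setting

Fix $D$ and a horizon $T$, and let $\Sigma$ be the set of inputs of length $T$ with $\mathrm{OPT}\le D$. We will prove the following.

> $(\star)$ For every distribution on $\Sigma$, there is a randomized online algorithm whose cost, averaged over the input and its coins, is $O(D\log^2n)$. It also satisfies $\mathbb E\,d(X(t),X(0))=O(D)$ for every input in the support and every $t$.

This implies Theorem 3.4. Consider the finite zero-sum game in which one player picks a deterministic online algorithm and the other picks $\sigma\in\Sigma$ and $t\le T$. The payoff is $\mathrm{ALG}(\sigma)/\ln^2n+d(X(t),X(0))$. By $(\star)$ and the minimax theorem, some randomized algorithm has expected payoff $O(D)$ against every $(\sigma,t)$.

Shorter inputs are covered by repeating their last request. Finally, deterministic online algorithms form a countable product of finite sets, and each constraint involves finitely many coordinates. A weak subsequential limit as $T\to\infty$ therefore works for all horizons.

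**The forest.** Join points at distance at most $D$. The resulting components have diameter at most $nD$, and a solution of cost at most $D$ never moves a server between them. Embed each component into a random tree, independently of the input.

Let $w_u$ be the length of the edge above a non-root node $u$. Then
$$\textstyle\sum_uw_u=O(n^2D).\tag{1}$$
For a measure or configuration $x$, let $x_u$ be its mass below $u$. For any vector indexed by nodes, put $\|x\|=\sum_uw_u|x_u|$. If $x$ and $x'$ have the same mass at each root, then $d(x,x')\le\|x-x'\|$.

For each input, fix an optimal offline trajectory $Y(0),\dots,Y(T)$. Averaging over the forest,
$$\textstyle\mathbb E\sum_t\|Y(t)-Y(t-1)\|=O(D\log n).\tag{2}$$
We now fix the forest until the end of Section 4.3.

**The posterior.** Let $\mathcal F_t$ be generated by $r_1,\dots,r_t$. For an adapted process $Z$, write $\Delta Z(t)=Z(t)-Z(t-1)$ and
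$$\mathrm{TV}(Z)=\mathbb E\sum_t|\Delta Z(t)|,\qquad \mathrm{Dr}(Z)=\mathbb E\sum_t\big|\mathbb E[\Delta Z(t)\mid\mathcal F_{t-1}]\big|.$$
Let $V_u=\mathbb E\sum_t|Y_u(t)-Y_u(t-1)|$. For $1\le j\le k$, let $p_{u,j}(t)=\Pr(Y_u(t)\ge j\mid\mathcal F_t)$. Suppressing $t$, define
$$\mu_u=\sum_jp_{u,j},\qquad m_u=\sum_j(3p_{u,j}^2-2p_{u,j}^3),\qquad g_u=\sum_jp_{u,j}^2(1-p_{u,j}),$$
and $f_u(\alpha)=m_u-\alpha g_u$. Thus $\mu$ is the posterior mean of $Y$, and $f_u(1)\le\mu_u$.

The values $f_u(2)=\sum_jp_{u,j}^2$ and $f_u(3)=\sum_jp_{u,j}^3$ are the expected minima of two and of three independent posterior samples of $Y_u$. A minimum of sums is at least the sum of the minima, and $f_u$ is affine in $\alpha$. Hence
$$f_v(\alpha)\ge\sum_{u\text{ child of }v}f_u(\alpha)\qquad\text{for }2\le\alpha\le3.\tag{3}$$

### 4.2 Slowly moving demands

The posterior can fluctuate far more than the optimum moves. The next two lemmas approximate it by processes that change rarely.

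**Lemma 4.1.** *For every node $u$, $\mathrm{Dr}(g_u)\le3V_u$. For $0<\varepsilon\le1/4$, there are adapted processes $m_u^\pm$ with*
$$m_u-\varepsilon g_u\le m_u^-\le m_u\le m_u^+\le m_u+\varepsilon g_u,\qquad \mathrm{TV}(m_u^\pm)=O(V_u/\varepsilon).$$

*Proof.* Drop the subscript $u$. Since $\sum_j|\mathbf 1[y\ge j]-\mathbf 1[y'\ge j]|=|y-y'|$ for $y,y'\in\{0,\dots,k\}$, the tower property gives $\sum_j\mathrm{Dr}(p_j)\le V$.

Let $q$ be any adapted *snapshot* of the vector $p$. This means that $q(0)=p(0)$, and that at each time $q$ is either kept or refreshed to $p(t)$. Consider
$$Z=\sum_j\big[(1-2q_j)p_j+q_j^2\big]=\sum_jp_j(1-p_j)+\|p-q\|_2^2\ \ge0 .$$
It starts at 0. In each step, first change $p$ with $q$ held fixed, and then refresh if required. The changes of the first kind have total expectation at most $V$, because $|1-2q_j|\le1$. A refresh lowers $Z$ by $\|p-q\|_2^2$. Therefore
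$$\mathbb E\sum_t\|\Delta q(t)\|_2^2\le V.\tag{4}$$
On $[0,1]$, the first and second derivatives of $s^2(1-s)$ are bounded in absolute value by 1 and 4. Taylor's theorem and (4), with $q=p$, give $\mathrm{Dr}(g)\le3V$.

Next, view $m$ as a function of $p$, and put $a(q)=\|(q_j(1-q_j))_j\|_2$ and $\rho=\|p-q\|_2$. Then
$$a(p)^2\le g,\qquad |a(p)-a(q)|\le\rho,\qquad |m(p)-m(q)|\le6a(q)\rho+3\rho^2 .$$
Refresh whenever $\rho>\varepsilon a(q)/24$, and set $m^\pm=m(q)\pm\varepsilon a(q)^2/3$. After every step we have $|m(p)-m(q)|\le\varepsilon a(q)^2/3$ and $a(q)^2\le\frac32g$, which gives the stated inequalities. A refresh changes $m^\pm$ by at most $7a(q)\rho+4\rho^2\le172\rho^2/\varepsilon$. Now apply (4). ∎

**Lemma 4.2.** *Let $g_i\ge0$ and $S\ge\sum_ig_i$ be adapted, with $g_i(0)=0$. Let $0<\varepsilon_i\le1/64$ and $0<\eta_i\le1/2$, with $\sum_i\eta_i\le1$. There are adapted $z_i\ge0$, with $z_i(0)=0$ and $\sum_iz_i\le9/8$, such that whenever $S>0$ the ratios $y_i=g_i/S$ satisfy*
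$$(1+\varepsilon_i)y_i-4\varepsilon_i\eta_i\le z_i\le(1+8\varepsilon_i)y_i .\tag{5}$$
*Moreover,*
$$\mathbb E\sum_tS(t)\sum_i|\Delta z_i(t)|=O\Big(\sum_i\frac{\ln(1/\eta_i)}{\varepsilon_i}\mathrm{Dr}(g_i)+\frac{\mathrm{Dr}(S)}{\min_i\varepsilon_i}\Big).$$

*Proof.* Fix $i$ and drop it from the notation. Keep a snapshot $q$, initially 0, and refresh it to $y$ whenever $S>0$ and $|y-q|>\varepsilon(q+\eta)$. Set
$$z=(1+8\varepsilon)\big((1-\varepsilon)q-\varepsilon\eta\big)_+ .$$
After each step with $S>0$, we have $|y-q|\le\varepsilon(q+\eta)$. Hence
$$(1-2\varepsilon)y-2\varepsilon\eta\le(1-\varepsilon)q-\varepsilon\eta\le y,$$
which gives (5), and also $q\le2(y+\eta)$. Snapshots do not change while $S=0$. So $\sum_iz_i\le9/8$ and $\sum_iq_i\le4$ at all times.

Let $\Lambda=(1+\eta)\ln(1+1/\eta)$ and $h(y)=(y+\eta)\ln(1+y/\eta)-\Lambda y$. This function is convex and vanishes at 0 and 1. Thus
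$$Z=h'(q)\,g+\big(h(q)-qh'(q)\big)S$$
is never positive: for $S>0$ it is $S$ times a tangent of $h$ evaluated at $y$. It starts at 0. Its coefficients satisfy $|h'(q)|\le\Lambda$ and $|h(q)-qh'(q)|\le q$.

Since $h''(y)=1/(y+\eta)$, a refresh raises $Z$ by at least
$$\frac{S\,(y-q)^2}{2(\max\{y,q\}+\eta)}\ge\frac\varepsilon4\,S\,|y-q|,$$
while it changes $z$ by at most $\frac98|y-q|$. As $Z(T)\le0$, these gains are bounded by the losses incurred with $q$ held fixed. Therefore
$$\mathbb E\sum_tS(t)|\Delta z(t)|\le\frac5\varepsilon\Big(\Lambda\,\mathrm{Dr}(g)+\mathbb E\sum_tq(t-1)\big|\mathbb E[\Delta S(t)\mid\mathcal F_{t-1}]\big|\Big).$$
Sum over $i$, using $\Lambda_i=O(\ln(1/\eta_i))$ and $\sum_iq_i\le4$. ∎

**Lemma 4.3.** *There are adapted demands $b_u(t)\ge0$, equal to $X_u(0)$ at time 0 and constant at the roots, such that:*

1. *$b_v\ge\sum_{u\text{ child of }v}b_u$ at every internal node $v$;*
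2. *$b_{r_t}(t)\ge1$;*
3. *$b_u\le\mu_u+n^{-2}$;*
4. *$\sum_uw_u\mathrm{TV}(b_u)=O(\log n)\sum_uw_uV_u$.*

*Proof.* Take $m_u^\pm$ from Lemma 4.1 with $\varepsilon=\ln2/(4\ln n)$, so that $\mathrm{TV}(m_u^\pm)=O(\log n)V_u$.

*Caps.* Apply Lemma 4.2 to the single process $g_u$, with $S\equiv k$ and parameters $1/64$ and $n^{-3}$. Its output $z$ satisfies $g_u-n^{-2}/16\le kz\le\frac98g_u$. So $\beta_u=m_u^+-\frac32kz$ satisfies
$$f_u(2)\le\beta_u\le f_u(1)+n^{-2}\le\mu_u+n^{-2},\qquad\mathrm{TV}(\beta_u)=O(\log n)V_u.\tag{6}$$

*Construction.* Let $n_u$ be the number of leaves below $u$. For a child $u$ of $v$, put
$$\theta_u=n_u/n_v,\qquad\gamma_u=\ln(1/\theta_u)/\ln n,\qquad\alpha_u=\alpha_v+\gamma_u,$$
with $\alpha=2$ at the roots. Then $2\le\alpha_u\le3$. We define $b$ from the top down and maintain the invariant
$$b_u\ge f_u(\alpha_u).\tag{7}$$
At a root, $b$ is the constant number of servers in the component, and (7) holds with equality.

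Suppose $b_v$ has been defined. Let $h$ be a child of $v$ with the most leaves, and call the other children *light*. They have $\theta_u\le1/2$, and hence $\gamma_u\ge4\varepsilon$. Let $S=\sum_ug_u$, summed over all children. Apply Lemma 4.2 to the light children, with $\varepsilon_u=\gamma_u/64$ and $\eta_u=\theta_u^2/4$, to get shares $z_u$. Define the shortage $H=(\sum_um_u^+-b_v)_+$, again summing over all children, and set
$$b_u=\min\{\beta_u,\ m_u^--Hz_u\}\quad(u\text{ light}),\qquad b_h=\min\Big\{\beta_h,\ b_v-\sum_{u\text{ light}}b_u\Big\}.$$
Items 1 and 3 are immediate. At time 0 every $g_u$ vanishes, so $b_u(0)=X_u(0)$.

*The invariant.* By (6), $\beta_u\ge f_u(\alpha_u)$, so only the second argument of each minimum needs checking. Put $H_0=(\sum_um_u-b_v)_+$. By (3) and (7) at $v$,
$$H_0\le\alpha_vS,\qquad H_0\le H\le(\alpha_v+\varepsilon)S.$$
If $S=0$, then $H=0$, and each second argument is at least the corresponding $m_u$. Assume $S>0$.

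For light $u$, (5) gives
$$m_u^--Hz_u\ge m_u-\big(\varepsilon+(\alpha_v+\varepsilon)(1+8\varepsilon_u)\big)g_u\ge m_u-(\alpha_v+\gamma_u)g_u .$$

For $h$, let $\kappa=4\sum_{\text{light}}\varepsilon_u\eta_u$. Since $\theta\ln(1/\theta)\le1/e$,
$$\kappa\le\frac{1-\theta_h}{64e\ln n}.$$
Thus $3\kappa\le\gamma_h$, and $\kappa\le\varepsilon_u$ for every light $u$. With $y_h=g_h/S$, (5) now gives
$$\sum_{\text{light}}z_u\ge(1+\kappa)(1-y_h)-\kappa=1-(1+\kappa)y_h .$$
Using $b_u\le m_u-H_0z_u$ for light $u$, we obtain
$$b_v-\sum_{\text{light}}b_u\ge m_h-H_0\Big(1-\sum_{\text{light}}z_u\Big)\ge m_h-\alpha_v(1+\kappa)g_h\ge f_h(\alpha_h).$$
This proves (7). In particular $b_u\ge\sum_jp_{u,j}^3\ge0$. Item 2 follows because $p_{r_t,1}(t)=1$.

*Variation.* Let $W=\sum_uV_u$, summed over the children of $v$. We have $\mathrm{TV}(H)\le\mathrm{TV}(b_v)+O(\log n)W$. Since $H\le4S$,
$$\sum_{\text{light}}|\Delta(Hz_u)(t)|\le\tfrac98|\Delta H(t)|+4S(t)\sum_{\text{light}}|\Delta z_u(t)|.$$
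For light $u$, both $\ln(1/\eta_u)/\varepsilon_u$ and $1/\varepsilon_u$ are $O(\log n)$. Also $\mathrm{Dr}(S)\le\sum_u\mathrm{Dr}(g_u)\le3W$. The variation of a minimum is at most the sum of the variations, so Lemma 4.2 gives
$$\sum_{\text{light}}\mathrm{TV}(b_u)\le\tfrac98\mathrm{TV}(b_v)+O(\log n)W.$$
Furthermore, $\mathrm{TV}(b_h)\le\mathrm{TV}(\beta_h)+\mathrm{TV}(b_v)+\sum_{\text{light}}\mathrm{TV}(b_u)$. Together these yield
$$\sum_{u\text{ child of }v}\mathrm{TV}(b_u)\le\tfrac{13}4\mathrm{TV}(b_v)+O(\log n)W.$$
Multiply by the children's edge length and sum over $v$. That length is $w_v/4$ for non-root $v$, and $\mathrm{TV}(b_v)=0$ at the roots. Since $13/16<1$, item 4 follows. ∎

### 4.3 Rounding and resetting

In this section, all measures have the same mass as $X(0)$ at each root. A *rounding* of $x$ is a random configuration $X$ with $X_u\in\{\lfloor x_u\rfloor,\lceil x_u\rceil\}$ and $\mathbb EX_u=x_u$ at every node.

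**Lemma 4.4.** *Let $x$ be a measure, and let $b=b(t)$ be as in Lemma 4.3.*

*(a) There is a measure $x'$ with $x'_u\ge b_u$ for all $u$ and $\|x'-x\|\le3\sum_uw_u(b_u-x_u)_+$.*

*(b) For any rounding $X$ of $x$ and any measure $x'$, there is a rounding $X'$ of $x'$, coupled with $X$, such that $\mathbb E\|X'-X\|\le3\|x'-x\|$.*

*(c) There is a rounding $X$ of $x$ with $\mathbb E\,d(X,X(0))\le d(x,X(0))$.*

*Proof.* (a) Work from the top down. Given $x'_v\ge b_v$, raise each child to $\max\{x_u,b_u\}$. Then add or remove mass to reach the total $x'_v$, never going below $b_u$. This is possible because $\sum_ub_u\le b_v$. We get
$$\sum_u|x'_u-x_u|\le|x'_v-x_v|+2\sum_u(b_u-x_u)_+ .$$
Multiplying by the children's edge length and summing over $v$ gives the factor $2/(1-\frac14)\le3$.

(b) Again work from the top down. Suppose $X'_v$ has been constructed. Put $e_v=\mathbb E|X'_v-X_v|$ and $s=\sum_u|x'_u-x_u|$, summing over the children of $v$.

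For each child, take $Z_u\in\{\lfloor x'_u\rfloor,\lceil x'_u\rceil\}$ with mean $x'_u$, coupled monotonically with $X_u$, so that $\mathbb E|Z_u-X_u|=|x'_u-x_u|$. Then $G=\sum_uZ_u-X'_v$ has mean zero, and
$$\sum_u\mathbb E|Z_u-X_u|+\mathbb E|G|\le e_v+2s.\tag{8}$$
Keep fixed the law of each $Z_u$, and the joint law of $X$ and all previously constructed variables. Among the joint laws satisfying (8), choose one that minimizes $\mathbb E|G|$. It exists by compactness.

If $\mathbb E|G|>0$, there is an outcome with $G>0$ and another with $G<0$. Since $X'_v$ takes at most two adjacent values, $\sum_uZ_u$ is larger in the first outcome. So some $Z_u$ is larger there, by exactly one. Exchange this coordinate between portions of the two outcomes of equal probability $\pi>0$. This lowers $\mathbb E|G|$ by $2\pi$ and raises the first sum in (8) by at most $2\pi$, contradicting minimality.

Hence $G=0$, and we set $X'_u=Z_u$. Then $\sum_ue_u\le e_v+2s$, and we conclude as in (a).

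(c) Form a network in which each point of $X(0)$ supplies one unit. It can send this unit to any leaf, at cost equal to their distance in $M$. Flow then travels up to the roots for free, and the flow through node $u$ is restricted to $[\lfloor x_u\rfloor,\lceil x_u\rceil]$.

An optimal transport from $X(0)$ to $x$ is a feasible flow. All bounds are integers, so it is a convex combination of integral feasible flows. Sampling one of them gives the rounding. ∎

*Proof of $(\star)$, and hence of Theorem 3.4.* The algorithm maintains a measure $x\ge b(t)$ and occupies a rounding $X$ of $x$. Initially both equal $X(0)$. Since $x_{r_t}\ge1$, the rounding always serves the request. Both $x$ and the law of $X$ are determined by the forest and the requests so far.

At time $t$, the algorithm first makes an *ordinary step*. It updates $x$ by Lemma 4.4(a), and updates $X$ by sampling from the conditional law in Lemma 4.4(b). The expected cost is at most $9\|b(t)-b(t-1)\|$.

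Every optimal trajectory stays within distance $D$ of $X(0)$, so $d(\mu(t),X(0))\le D$ by convexity. Apply Lemma 4.4(a) to $\mu(t)$. By Lemma 4.3(3) and (1), the resulting measure $x^*\ge b(t)$ satisfies
$$d(x^*,X(0))\le D+3n^{-2}\sum_uw_u\le K_0D$$
for an absolute constant $K_0$.

Let $\Psi=\mathbb E\,d(X,X(0))$ after the ordinary step, with the expectation over the rounding coins only. If $\Psi>2K_0D$, the algorithm *resets*: it replaces $x$ by $x^*$ and draws a fresh rounding from Lemma 4.4(c). The new value is $\Psi'\le K_0D$. So $\Psi\le2K_0D$ at the end of every time step, which is the second claim of $(\star)$.

A reset has expected cost at most $\Psi+\Psi'\le3(\Psi-\Psi')$. The quantity $\Psi$ starts at 0 and increases only in ordinary steps, by at most their expected cost. Resets therefore cost at most three times as much as ordinary steps.

The total expected cost is thus at most $36\sum_uw_u\mathrm{TV}(b_u)$. By Lemma 4.3(4) and (2), its average over the forest is $O(D\log^2n)$. ∎

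### 4.4 Resampling

*Proof of Theorem 3.5.* If $K\ge k$, use the work function algorithm. Assume $K<k$.

Stay at $X(0)$ while the optimal cost is zero. After that, *phase $i$* consists of the times at which the optimal cost of the current prefix lies in $(2^{i-1},2^i]$. Each phase starts and ends at $X(0)$. Fix a phase, put $D=2^i$, and let $B$ be the algorithm assumed for this $D$.

Divide the phase into *segments*. To begin a segment at time $t$, simulate a fresh run of $B$ from the start of the input, conditioned on being within $2KD$ of $X(0)$ at time $t$. This event has probability at least $1/2$. Move to that run's configuration. Follow the run as long as its cost after time $t$ is at most $2KD$. At the first request where it would exceed this amount, begin a new segment instead.

We always stay within $4KD$ of $X(0)$, so each segment costs at most $8KD$. Let $N$ be the number of segments in the phase.

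Let $c(t)\le R$ be the unconditional expected cost of $B$ up to time $t$, divided by $KD$. Suppose a segment begins at time $t$. By Markov's inequality, and allowing a factor 2 for the conditioning, the next segment begins by time $t'$ with probability at most $c(t')-c(t)$.

Let $\xi_j$ be the increase of $c$ between the beginnings of segments $j$ and $j+1$, with $\xi_j=\infty$ if the latter does not exist. Conditionally on the earlier segments, $\Pr(\xi_j\le h)\le h$ for all $h\ge0$. Hence $\mathbb Ee^{-\lambda\xi_j}\le1/\lambda$ under the same conditioning. Taking $\lambda=s/R$ for an integer $s\ge1$ gives
$$\Pr(N>s)\le\Pr(\xi_1+\dots+\xi_s\le R)\le e^{\lambda R}\lambda^{-s}=(eR/s)^s.$$

Put $\chi=2+L/R$ and $s_0=\lceil12\psi(R,L)\rceil$. Since $\ln\chi\le\sqrt\chi$, we have $\psi(R,L)\ge R\sqrt\chi/2$, and so $s_0/(eR)\ge2\sqrt\chi$. For $s\ge s_0$ it follows that
$$\Pr(N>s)\le2^{-s}\chi^{-s_0/2}\le2^{-s}e^{-L}.$$
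By Definition 2.1, for every $\delta$,
$$\mathrm{CVaR}_\delta[N]\le s_0+e^L\sum_{s\ge s_0}\Pr(N>s)\le s_0+1=O(\psi(R,L)).$$

Finally, modify the algorithm as follows. When it is about to exceed $k/K$ segments, it instead follows the work function algorithm, simulated from the start, for the rest of the phase. This costs $O(kD)$. Including the return to $X(0)$, the phase now costs $O(D)\min\{KN,k\}$.

The values of $D$ over all nonempty phases sum to at most $4\,\mathrm{OPT}$. Subadditivity of CVaR completes the proof. ∎

### 4.5 The lower bound

With $m-1$ servers on $m$ points, a lazy algorithm is described by the one uncovered point. We view this point as a *walker* that must avoid each request and pays for the distance it moves. Let $M_0$ be the $m$-point metric of [4], scaled to have diameter 1.

We first split its hardness into many pieces, each costing one unit with constant probability. In the spirit of the escape prices of [4], we allow a walker to quit. We say that it *fails* on a sequence if it quits or pays at least 1.

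Let $\mathcal S_0$ contain the sequences in $M_0$ that an offline walker, starting where it likes and never quitting, can serve at cost at most 1. Put $\sigma\in\mathcal S_{j+1}$ if the following holds: for every randomized online walker, with any starting distribution, there is a sequence $\tau$ with $\sigma\tau\in\mathcal S_j$ such that the walker fails on $\tau$ with probability at least $1/2$. Since $\mathcal S_0$ is closed under prefixes, induction gives $\mathcal S_{j+1}\subseteq\mathcal S_j$.

**Lemma 4.5.** *For all large $m$, the empty sequence lies in $\mathcal S_J$ for some $J=\Omega(\log^2m)$.*

*Proof.* Suppose the empty sequence is not in $\mathcal S_{J+1}$. We construct a $5(J+1)$-competitive algorithm on $M_0$, with an additive constant, and the lemma then follows from [4].

Divide the input into blocks, each ending with the request that takes it out of $\mathcal S_0$. Every complete block costs the optimum more than 1.

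Suppose the current block so far is $\sigma\in\mathcal S_j\setminus\mathcal S_{j+1}$. Then some walker fails with probability less than $1/2$ on every $\tau$ with $\sigma\tau\in\mathcal S_j$. Follow it for as long as the block remains in $\mathcal S_j$. Whenever it is about to fail, switch to a fresh run conditioned on not having failed up to and including the current request.

Each run survives the whole stretch with probability more than $1/2$, and costs at most 2 including the switch. The request that leaves $\mathcal S_j$ is served at cost at most 1. So a stretch costs at most 5 in expectation. The index $j$ strictly decreases between stretches, so a block has at most $J+1$ of them. ∎

*Proof of Theorem 3.2.* Every $\delta$-CR is at least 1, so we may assume $k$ is large. We may also assume the algorithm is lazy. Put $R=\ln^2k$.

For an integer $1\le\ell\le\sqrt k$, take $\ell$ copies of $M_0$ with $m=\lfloor(k+1)/\ell\rfloor$. Add fewer than $\ell$ single points to reach $k+1$ points in total. Call each copy and each single point a *group*, and let the distance between groups be 1. By Lemma 4.5, one value $J=\Theta(R)$ works for all these $\ell$.

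We build a fixed input in $\ell J$ rounds. Before each round, condition on the event that the algorithm has paid at least 1 in every earlier round. Choose a group that contains the walker with conditional probability at least $1/(2\ell)$, and condition on this as well. On requests inside this group, the algorithm is a randomized online walker that quits by leaving the group, at cost 1. There are two cases.

* The group is a copy that has been chosen $i<J$ times before. By induction, its request history lies in $\mathcal S_{J-i}$. Extend the history into $\mathcal S_{J-i-1}$ so that the walker fails with probability at least $1/2$.
* Otherwise, request all points of the group cyclically, enough times to force a cost of at least 1.

The algorithm therefore pays at least $\ell J$ with probability at least $(4\ell)^{-\ell J}$. Some copy is chosen at most $J$ times, so its history lies in $\mathcal S_0$. An offline walker can move there at the start, which gives $\mathrm{OPT}\le2$. Hence
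$$\delta\text{-CR}\ge\ell J/2\qquad\text{whenever }\ell\le\sqrt k\ \text{ and }\ L\ge\ell J\ln(4\ell).\tag{9}$$

It remains to choose the parameters. If $L<J\ln4$, then $\psi(R,L)=O(R)$, and the bound follows from [4] because CVaR is at least the mean. Otherwise, let $\ell$ be the largest integer with $\ell J\ln(4\ell)\le L$.

Suppose $\ell\le\sqrt k$. Maximality gives $L<2\ell J\ln(4\ell+4)$, and $\ell\le L/J$ gives $\ln(4\ell+4)=O(\ln(2+L/R))$. Together with $\ell J\ge J=\Omega(R)$, this shows that $\ell J=\Omega(\psi(R,L))$. Now apply (9).

Suppose instead that $\ell>\sqrt k$. Then $L\ge J\sqrt k$, so $\psi(R,L)=O(L/\ln k)$. Use the uniform metric on $k+1$ points, with $s=\min\{k,\lfloor L/\ln(k+1)\rfloor\}$ rounds. In each round, request the point most likely to hold the walker, given that the algorithm has paid in all earlier rounds. The algorithm pays $s$ with probability at least $(k+1)^{-s}\ge1-\delta$. Some point is never requested, so $\mathrm{OPT}\le1$. Thus $\delta\text{-CR}\ge s=\Omega(\min\{k,\psi(R,L)\})$. ∎
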